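\documentclass[english,conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pd}{\mathcal{P}}
\newcommand{\BE}{\mathcal{E}}

\begin{document}

\title{Approximate optimal regulation by Bellman error extrapolation: when the critic can track the actor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model-based reinforcement learning avoids persistence of excitation by evaluating the Bellman error at pre-selected points, but it relies on a rank condition that depends on the unknown course of learning. This paper determines that course for smooth control affine plants: an actor driven by an accurate critic follows a path of optimal value functions fixed by the plant, the cost, and the initial policy. Suppose that the path is smooth and that its policies point into the operating region. Then, for polynomial bases of high degree, suitably separated gains, and recorded data that identify the plant, the rank condition is proved to hold after an arbitrarily short transient, with $(1+o(1))L$ plant-independent points for $L$ basis functions. The state converges exponentially, and the ultimate policy error decays faster than every power of the degree. For plants that are linearly controllable along every trajectory, the same path condition is necessary for any critic to keep the Bellman error uniformly small while the policies point uniformly into the region. In dimension two or more, for every plant with a controllable linearization and a smooth, inward-pointing optimal closed loop, the condition fails for some initial policies arbitrarily close to optimal. If the model is known and the optimal value function is smooth and radially unbounded, growing the sampled region from the origin avoids the obstruction.
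\end{abstract}

\section{Introduction}

Reinforcement learning (RL) solves optimal control problems by combining two processes. A critic estimates the cost of the current policy, and an actor uses the estimate to improve the policy. In online methods for continuous-time deterministic systems, the two processes run simultaneously and the critic is driven by the Bellman error (BE) \cite{VL,Bhasin}. Such designs rest on the expectation that a sufficiently rich and fast critic keeps up with the actor.

If the BE is available only along the system trajectory, convergence is proved under persistence of excitation (PE). Kamalapurkar, Walters, and Dixon \cite{KWD13,KWD16} observed that an identified model allows the BE to be extrapolated to arbitrary states, and they replaced PE by a rank condition at $N$ pre-selected points. That condition involves the policy weights at all future times. It is therefore assumed in \cite{KWD13}, with the heuristic advice that $N$ be much larger than the number $L$ of basis functions. Finding a priori sufficient conditions is left open in \cite{Track}, and the variant with moving points in \cite{StaF} also assumes excitation. These analyses conclude that the errors are uniformly ultimately bounded.

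Related results do not describe how a continuously updated actor moves when the basis is rich. Galerkin and least squares policy iteration \cite{BSW,AL} and exact policy iteration \cite{EAH} hold the policy fixed while it is evaluated. The actor-critic flow in \cite{ZL} converges for uniformly elliptic diffusions, provided the iterates are assumed to remain uniformly smooth. Minimization of the BE can also select a destabilizing solution of the Hamilton-Jacobi-Bellman (HJB) equation \cite{YMA}.

In this paper, the rank condition and the accuracy of the critic are studied together, using the fact that the HJB residual of the actor is a low-pass filtered copy of the BE. An accurate critic therefore confines the actor to a path that can be written down before learning starts. If the path is smooth and its policies point into the operating region, then the update laws of \cite{KWD13}, with polynomial bases, separated gains, and informative recorded data, follow it to superalgebraic accuracy. After the identification transient they satisfy the rank condition, and $N/L\to1$ suffices as the degree grows (Theorem~\ref{thm:main}). Conversely, under a controllability assumption, if any critic can keep the BE uniformly small with uniformly inward policies, then the path has these properties (Theorem~\ref{thm:iff}). In this sense, BE extrapolation succeeds whenever any critic does.

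The path can be singular even though both of its endpoints are smooth. For every plant of dimension at least two with a controllable linearization and a smooth, inward-pointing optimal closed loop, there are initial policies arbitrarily close to optimal from which no critic can keep both the BE small and the region invariant (Theorem~\ref{thm:gap}). For a planar integrator, even accuracy up to a prescribed constant factor can be impossible (Theorem~\ref{thm:factor}). These are limits on policy evaluation; they do not assert that the actor diverges. With a known model and a smooth, radially unbounded optimal value function, the same update laws converge on any compact set if the sampled region is grown gradually (Theorem~\ref{thm:grow}).

Several ideas are borrowed. Policy iteration is Newton's method \cite{Kleinman}, continuous Newton flows move the residual along a ray \cite{Smale}, and in finite Markov decision processes the natural policy gradient flow traces a path of regularized problems \cite{MC}. Trading high-order consistency against polynomial instability goes back to \cite{Strang}. The regularity implied by two-sided optimality is known in Hamilton-Jacobi theory \cite{BCJS,CS}, and outward continuation from the origin is used in \cite{NK}.

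\section{Problem Formulation}

The plant and the running cost are
\begin{equation}
\dot x=f(x)+g(x)u,\qquad r(x,u)\triangleq x^TQx+|u|_R^2,\label{eq:plant}
\end{equation}
where $x\in\R^n$, $u\in\R^m$, $|u|_R^2\triangleq u^TRu$, and $Q$ and $R$ are symmetric and positive definite.

\begin{assumption}\label{as:smooth}
The drift is $f=Y\theta^*$, where $\theta^*\in\R^p$ is unknown. The functions $Y$ and $g$ are known and smooth ($C^\infty$), and $Y(0)=0$.
\end{assumption}

The operating region is $\chi\triangleq\{b\le0\}$, where $b$ is smooth and radially unbounded, $b(0)<0$, and $\nabla b\neq0$ where $b=0$. Let $\chi_\kappa\triangleq\{b\le\kappa\}$. The optimal value function $V^*$ is the infimum of $\int_0^\infty r\,dt$ over trajectories that stay in $\chi$. It equals the unconstrained value whenever the unconstrained optimal trajectories stay in $\chi$.

Let $G\triangleq gR^{-1}g^T$. For $V\in C^1$, the greedy policy, the closed-loop vector field, and the HJB residual are
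\begin{gather*}
u_V\triangleq-\tfrac12R^{-1}g^T\nabla V,\qquad F_V\triangleq f+gu_V,\\
H(V)\triangleq f\cdot\nabla V-\tfrac14|\nabla V|_G^2+x^TQx.
\end{gather*}
Expanding the squares gives
\begin{gather}
(f+gu)\cdot\nabla V+r(x,u)=H(V)+|u-u_V|_R^2,\label{eq:square}\\
H(V+v)=H(V)+F_V\cdot\nabla v-\tfrac14|\nabla v|_G^2.\label{eq:expand}
\end{gather}
The BE of a critic $V_c$ for an actor $V_a$ is
\begin{align}
\delta(V_c,V_a)&\triangleq F_{V_a}\cdot\nabla V_c+r(x,u_{V_a})\nonumber\\
&=H(V_a)+F_{V_a}\cdot\nabla(V_c-V_a).\label{eq:BE}
\end{align}

A function $V$, smooth near $\chi$, with $V(0)=0$ and $\nabla V(0)=0$, is called \emph{admissible} if $F_V\cdot\nabla b<0$ on $\partial\chi$, the Jacobian of $F_V$ at the origin is Hurwitz, and every trajectory of $F_V$ in $\chi$ tends to the origin. Admissibility persists under $C^2$-small perturbations that preserve $V(0)=0$ and $\nabla V(0)=0$. By \eqref{eq:square}, an admissible solution of $H(V)=0$ equals $V^*$.

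The following uniqueness property is used repeatedly. If $H(V)=H(V')$, then \eqref{eq:expand} shows that $V'-V$ is nondecreasing along $F_V$ and nonincreasing along $F_{V'}$. Hence $V=V'$, provided both vanish at the origin and both flows stay in the region and tend to the origin.

The norm of $C^j$ on the region under discussion is denoted by $\|\cdot\|_j$, and $c,C$ denote positive constants that may change from line to line.

\section{System Identification}

The concurrent learning identifier of \cite{KWD13} is used without change.

\begin{assumption}\label{as:data}
Exact recorded data $(x^j,u^j,\dot x^j)$, $j=1,\dots,M$, are available at $t=0$, and $\sum_jY_j^TY_j$ is positive definite, where $Y_j\triangleq Y(x^j)$.
\end{assumption}

With $\tilde x\triangleq x-\hat x$, $\tilde\theta\triangleq\theta^*-\hat\theta$, and a fixed positive definite $\Gamma_\theta$, the identifier is
\begin{align*}
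\dot{\hat x}&=Y\hat\theta+gu+k_x\tilde x,\\
\dot{\hat\theta}&=\Gamma_\theta Y^T\tilde x+\Gamma_\theta k_\theta\textstyle\sum_jY_j^T\big(\dot x^j-g(x^j)u^j-Y_j\hat\theta\big).
\end{align*}
The derivative of $\frac12|\tilde x|^2+\frac12\tilde\theta^T\Gamma_\theta^{-1}\tilde\theta$ is $-k_x|\tilde x|^2-k_\theta\sum_j|Y_j\tilde\theta|^2$. The choice $k_x=k_\theta=\mu^{-2}$, where $\mu>0$ is a small design parameter, therefore yields
\begin{equation}
|\tilde\theta(t)|\le C\big(|\tilde x(0)|+|\tilde\theta(0)|\big)e^{-ct/\mu^2}.\label{eq:theta}
\end{equation}

\section{Approximate Optimal Control}

\subsection{Value function approximation}

Let $\Pd_d$ be the space of polynomials of degree at most $d$, and let $\Pd_d^0$ consist of those without constant or linear terms. Let $\sigma:\R^n\to\R^L$ be a basis of $\Pd_d^0$, so that $L=\binom{n+d}{n}-n-1$. The critic, the actor, and the applied control are
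\[
\hat V_c\triangleq\hat W_c^T\sigma,\qquad\hat V_a\triangleq\hat W_a^T\sigma,\qquad\hat u\triangleq u_{\hat V_a}.
\]

The dimension $n$ is fixed throughout, and $\varepsilon_d$ denotes any quantity that is $O(d^{-j})$ for every $j$. Two classical facts are needed. First, $\chi$ is a union of closed balls of a fixed radius, so the Markov inequality for balls \cite{Kellogg} gives
\begin{equation}
\|\nabla q\|_0\le Cd^2\|q\|_0,\qquad q\in\Pd_d.\label{eq:markov}
\end{equation}
Second, a function that is smooth near $\chi$ is approximated in $C^2$ to within $\varepsilon_d$ by applying a cutoff and truncating its Chebyshev expansion on a cube. If $V(0)=0$ and $\nabla V(0)=0$, removing the affine part gives $\Pi_dV\in\Pd_d^0$ with $\|V-\Pi_dV\|_2\le\varepsilon_d$. These bounds are uniform over families that are bounded in $C^\infty$.

\subsection{Learning at pre-selected points}

For points $x_1,\dots,x_N\in\chi$, let $\langle\phi,\psi\rangle\triangleq\frac1N\sum_i\phi(x_i)\psi(x_i)$, with seminorm $\|\cdot\|_X$. The following requirement involves neither the plant nor the estimates.

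\begin{assumption}\label{as:points}
With $D\triangleq d+\lceil\sqrt d\rceil$, the points satisfy $\|q\|_0\le d^{n+1}\|q\|_X$ for all $q\in\Pd_D$.
\end{assumption}

\begin{rem}\label{rem:points}
Two standard constructions (cf.\ \cite{CL}) satisfy Assumption~\ref{as:points} for large $d$. Fekete points maximize the modulus of the Vandermonde determinant of $\Pd_D$ over $\chi$. Their Lagrange polynomials are bounded by one, so $\|q\|_0\le N\|q\|_X$ with $N=\binom{n+D}{n}=(1+o(1))L$. This count is asymptotically minimal, since a rank of $L$ requires $N\ge L$.

Alternatively, $N\ge CL^2\log(L/\alpha)$ independent uniform points suffice with probability $1-\alpha$. By \eqref{eq:markov}, $|q|\ge\frac12\|q\|_0$ on some cell, contained in $\chi$, of a fixed grid of mesh $cd^{-2}$. By the Chernoff bound, each of the $O(d^{2n})$ such cells receives a fraction at least $cd^{-2n}$ of the points.
\end{rem}

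Let $\omega\triangleq\sigma'(Y\hat\theta+g\hat u)$, $\hat\delta\triangleq\omega^T\hat W_c+r(x,\hat u)$, $\rho\triangleq1+\nu\omega^T\Gamma\omega$, and $G_\sigma\triangleq\sigma'G\sigma'^T$. A subscript $i$ indicates evaluation at $x_i$ instead of $x(t)$. The update laws of \cite{KWD13} are
\begin{align}
\dot{\hat W}_c&=-\eta_{c1}\Gamma\frac{\omega}{\rho}\hat\delta-\frac{\eta_{c2}}{N}\Gamma\sum_i\frac{\omega_i}{\rho_i}\hat\delta_i,\nonumber\\
\dot\Gamma&=\Big(\beta\Gamma-\eta_{c1}\Gamma\frac{\omega\omega^T}{\rho}\Gamma\Big)\mathbf 1_{\{\|\Gamma\|\le\overline\Gamma\}},\label{eq:laws}\\
\dot{\hat W}_a&=-\eta(\hat W_a-\hat W_c)-\eta_{a2}\hat W_a\nonumber\\
&\quad+\Big(\frac{\eta_{c1}G_\sigma\hat W_a\omega^T}{4\rho}+\sum_i\frac{\eta_{c2}G_{\sigma i}\hat W_a\omega_i^T}{4N\rho_i}\Big)\hat W_c.\nonumber
\end{align}
Solutions are understood in the sense of Filippov, so the indicator takes values in $[0,1]$ and $\|\Gamma\|\le\overline\Gamma$. The rank condition, in the uniform form used in \cite{KWD13} with $t_0=0$, is
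\begin{equation}
\inf_{t\ge t_0}\lambda_{\min}\Big\{\sum_i\frac{\omega_i\omega_i^T}{\rho_i}\Big\}>0.\label{eq:rank}
\end{equation}
In place of the gain conditions of \cite{KWD13}, the gains are selected as $\eta\ge1$ and
\begin{equation}
\begin{gathered}
\eta_{c2}=\eta_{a2}=\mu,\qquad\eta_{c1}=\nu=\mu^3,\qquad\beta=1,\\
\Gamma(0)=\mu^{-2}I,\qquad\overline\Gamma=2\mu^{-2}.
\end{gathered}\label{eq:gains}
\end{equation}

\subsection{The path followed by the actor}

A \emph{learning process} on a compact region is a piecewise continuous curve $t\mapsto V_c(t)\in C^1$ together with a solution of
\begin{equation}
\dot V_a=\eta(V_c-V_a).\label{eq:process}
\end{equation}
No basis, sampling rule, or critic update law is prescribed. The laws in \eqref{eq:laws} define a learning process once the last two terms of the actor law are absorbed into $V_c$. The accuracy of the critic is measured by the filtered BE
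\[
\BE(t)\triangleq\int_0^t\eta e^{-\eta(t-\tau)}\big\|\delta\big(V_c(\tau),V_a(\tau)\big)\big\|_0\,d\tau.
\]
By \eqref{eq:expand} and \eqref{eq:BE}, every learning process satisfies
\begin{equation}
\tfrac{d}{dt}H(V_a)=\eta\big(\delta(V_c,V_a)-H(V_a)\big)\label{eq:filter}
\end{equation}
at every state, and hence
\begin{equation}
\big\|H(V_a(t))-e^{-\eta t}H(V_a(0))\big\|_0\le\BE(t).\label{eq:ray}
\end{equation}
Let $V_1\in C^\infty(\R^n)$ be an admissible initial actor. Inequality \eqref{eq:ray} motivates the following condition on the problem data.

\begin{assumption}\label{as:path}
For some $\kappa>0$, $V_1$ is the endpoint of a family of admissible functions $V_s$, $s\in[0,1]$, that is jointly smooth on $[0,1]\times\chi_\kappa$ and satisfies $H(V_s)=sH(V_1)$ there.
\end{assumption}

The family is unique on $\chi$, and $V_0=V^*$. The abbreviations $u_s\triangleq u_{V_s}$ and $F_s\triangleq F_{V_s}$ are used, and $\varphi_s^t$ denotes the flow of $F_s$. By \eqref{eq:square}, for $s<1$ the function $V_s-sV_1$ is the optimal value function for the running cost
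\begin{equation}
\ell_s(x,u)\triangleq(1-s)r(x,u)+s|u-u_1(x)|_R^2.\label{eq:ell}
\end{equation}
Thus, Assumption~\ref{as:path} extends smoothness and invariance from the original problem to the problems \eqref{eq:ell}.

\begin{rem}\label{rem:examples}
Assumption~\ref{as:path} is automatic in two cases.

(i) If $n=1$ and $G>0$, then $F_V^2=f^2+G(Qx^2-H(V))$. For every admissible $V_1$, the path is given by $F_s^2=(1-s)(f^2+GQx^2)+sF_1^2$ with $xF_s\le0$.

(ii) Let $V_1=x^TPx$, where $P$ is the stabilizing solution of the Riccati equation of the linearized plant, and let $\chi$ be a small sublevel set of $V_1$. Then $H(V_1)=O(|x|^3)$, so the Hamiltonians
\begin{equation}
h_s(x,\xi)\triangleq\xi\cdot f-\tfrac14|\xi|_G^2+x^TQx-sH(V_1)(x)\label{eq:ham}
\end{equation}
share a hyperbolic linearization. Their local stable manifolds depend smoothly on $s$ and are graphs of gradients of solutions $V_s=x^TPx+O(|x|^3)$ (cf.\ \cite{Lukes}). The function $x^TPx$ is a common strict Lyapunov function near the origin, so every $V_s$ is admissible.
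\end{rem}

\section{Stability analysis}

The first step shows that closed-loop stability provides the excitation required by the critic. Let $A\triangleq n+6$.

\begin{lem}\label{lem:stab}
Under Assumptions \ref{as:smooth}, \ref{as:points}, and \ref{as:path}, for all large $d$,
\[
\|v\|_2\le d^A\|F_s\cdot\nabla v\|_X,\qquad v\in\Pd_d^0,\ s\in[0,1].
\]
\end{lem}
\begin{IEEEproof}
By admissibility and compactness of $[0,1]\times\chi$, $|\varphi_s^t(x)|\le Ce^{-ct}$ uniformly. Integrating $F_s\cdot\nabla v$ along the flow, and using $v(0)=0$ and \eqref{eq:markov}, gives
\[
\|v\|_0\le Cd^2e^{-cT}\|v\|_0+T\|F_s\cdot\nabla v\|_0
\]
for large $T$. Taking $T=C\log d$ yields $\|v\|_0\le C\log d\,\|F_s\cdot\nabla v\|_0$.

Let $\tilde F$ be a polynomial vector field of degree $\lceil\sqrt d\rceil$ with $\|\tilde F-F_s\|_0\le\varepsilon_d$. Since $\tilde F\cdot\nabla v\in\Pd_D$, Assumption~\ref{as:points} and \eqref{eq:markov} give
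\[
\|F_s\cdot\nabla v\|_0\le d^{n+1}\|F_s\cdot\nabla v\|_X+\varepsilon_d\|v\|_0.
\]
The last term is absorbed, and $\|v\|_2\le Cd^4\|v\|_0$ completes the proof.
\end{IEEEproof}

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:smooth}--\ref{as:path} hold, and let $\hat V_a(0)=\Pi_dV_1$, or $\hat V_a(0)=V_1$ if $V_1$ is a polynomial. For every $k>0$ there is $d_0$ with the following property. Given $d\ge d_0$, $\eta\ge1$, $t_0>0$, and arbitrary $\hat W_c(0)$, $\hat\theta(0)$, and $\hat x(0)$, for all sufficiently small $\mu$ and all $x(0)\in\chi$, the closed-loop solutions under \eqref{eq:laws} and \eqref{eq:gains} are bounded on $[0,\infty)$, and:

(a) The rank condition \eqref{eq:rank} holds. If $\tilde x(0)$ and $\tilde\theta(0)$ are sufficiently small, it holds with $t_0=0$.

(b) With $s=e^{-\eta t}$, $\|\hat V_a(t)-V_s\|_2\le d^{-k}$ and $\BE(t)\le d^{-k}$ for all $t\ge0$.

(c) The state remains in $\chi$, $|x(t)|\le Ce^{-ct}|x(0)|$, and
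\[
\int_0^\infty r(x,\hat u)\,dt\le V^*(x(0))+C\big(d^{-2k}+\eta^{-1}\big)|x(0)|^2,
\]
where $c$ and $C$ do not depend on $d$, $\eta$, or $\mu$.
\end{thm}
\begin{IEEEproof}
It suffices to treat $k>2A$. Constants $c_d,C_d$ may depend on $d$, $\eta$, and the initial estimates, but not on $\mu$. Let $s=e^{-\eta t}$, $E\triangleq\hat V_a-V_s$, $y\triangleq\|E\|_2$, and $F_a\triangleq F_{\hat V_a}$.

\emph{Step 1: a tube around the path.} The actor weights for which $y\le d^{-k}$ for some $s\in[0,1]$ form a compact set. On this set $\|F_a-F_s\|_0\le Cd^{-k}$. For large $d$, the field $F_a$ therefore points into $\chi$, and Lemma~\ref{lem:stab} gives
\begin{equation}
\|v\|_2\le2d^A\|F_a\cdot\nabla v\|_X,\qquad v\in\Pd_d^0.\label{eq:tube}
\end{equation}
With $\omega_i^*\triangleq\sigma'(x_i)F_a(x_i)$, it follows that $S\triangleq\frac1N\sum_i\omega_i^*\omega_i^{*T}\succeq c_dI$. Hence $\|\delta(\cdot,\hat V_a)\|_X$ has a unique minimizer $V_{ls}=W_{ls}^T\sigma$, which depends smoothly on $\hat W_a$. Its residual $\delta_{ls}$ satisfies
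\begin{equation}
\langle\delta_{ls},F_a\cdot\nabla v\rangle=0,\qquad v\in\Pd_d^0.\label{eq:normal}
\end{equation}
Let $z\triangleq\hat W_c-W_{ls}$ and $J\triangleq z^TSz$. Let $[0,t^*)$ be the maximal interval on which $y<d^{-k}$ and $J<J(0)+1$. On this interval $x(t)\in\chi$, and all states other than $\Gamma$ are bounded independently of $\mu$.

\emph{Step 2: the critic.} The derivative of $\Gamma^{-1}$ is a nonnegative multiple of $-\Gamma^{-1}+\mu^3\omega\omega^T/\rho$, so $\Gamma^{-1}\preceq\mu^2I$ for small $\mu$. Thus $\mu^{-1}I\preceq\mu\Gamma\preceq2\mu^{-1}I$ and $1\le\rho_i\le1+C_d\mu$. The laws take the form
\[
\dot{\hat W}_c=-\mu\Gamma(Sz+\Delta_c),\quad\dot{\hat W}_a=\eta(\hat W_c+\Delta_a-\hat W_a),
\]
where $|\Delta_c|\le C_d(\mu+|\tilde\theta|)$ and $|\Delta_a|\le C_d\mu$. Since $\dot S$ and $\dot W_{ls}$ are bounded,
\begin{align*}
\dot J&\le-2\mu^{-1}|Sz|^2+4\mu^{-1}|Sz||\Delta_c|+C_d\\
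&\le-c_d\mu^{-1}J+C_d\big(1+\mu^{-1}|\tilde\theta|^2\big).
\end{align*}
By \eqref{eq:theta},
\begin{equation}
J(t)\le J(0)e^{-c_dt/\mu}+C_d\mu.\label{eq:J}
\end{equation}
Equation \eqref{eq:process} holds with $V_c=(\hat W_c+\Delta_a)^T\sigma$. By \eqref{eq:J}, its BE $\delta\triangleq\delta(V_c,\hat V_a)$ satisfies
\begin{equation}
\int_0^t\eta e^{-\eta(t-\tau)}\|\delta-\delta_{ls}\|_0\,d\tau\le C_d\sqrt\mu.\label{eq:fast}
\end{equation}

\emph{Step 3: the actor.} Differentiating $H(V_s)=sH(V_1)$ in $s$ shows that $Z_s\triangleq V_s-s\,\partial_sV_s$ satisfies $\delta(Z_s,V_s)=0$. Therefore,
\begin{equation}
\|\delta_{ls}\|_X\le\|\delta(\Pi_dZ_s,\hat V_a)\|_0\le Cy+\varepsilon_d.\label{eq:ls}
\end{equation}
Let $\zeta\triangleq H(\hat V_a)-H(V_s)$. By \eqref{eq:filter} and \eqref{eq:expand},
\[
\dot\zeta=\eta(\delta-\zeta),\qquad\zeta=F_a\cdot\nabla E+\tfrac14|\nabla E|_G^2.
\]
The function $E$ is within $\varepsilon_d$, in $C^2$, of $v\triangleq\hat V_a-\Pi_dV_s\in\Pd_d^0$. Applying \eqref{eq:tube} to $v$ and absorbing the term $Cd^Ay^2$ gives
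\begin{equation}
y\le Cd^A\|\zeta\|_X+\varepsilon_d.\label{eq:y}
\end{equation}
Bounding $\langle\zeta,\delta_{ls}\rangle$ directly by \eqref{eq:ls} and \eqref{eq:y} would allow growth at the rate $d^A$. However, \eqref{eq:normal} removes the term $F_a\cdot\nabla v$ from $\zeta$, and leaves
\[
\langle\zeta,\delta_{ls}\rangle\le(Cy^2+\varepsilon_d)\|\delta_{ls}\|_X\le Cy^3+\varepsilon_d.
\]
Integrating $\frac12\frac{d}{dt}\|\zeta\|_X^2=\eta(\langle\zeta,\delta\rangle-\|\zeta\|_X^2)$ and using \eqref{eq:fast} yields
\begin{equation}
\begin{split}
\|\zeta(t)\|_X^2\le{}&e^{-2\eta t}\|\zeta(0)\|_X^2+C\sup_{[0,t]}y^3\\
&+\varepsilon_d+C_d\sqrt\mu.
\end{split}\label{eq:zeta}
\end{equation}
Since $\|\zeta(0)\|_X^2\le Cd^{-3k}$, for large $d$ and then small $\mu$, \eqref{eq:y} and \eqref{eq:zeta} give
\begin{equation}
y\le Cd^{A-3k/2}\le\tfrac12d^{-k}.\label{eq:boot}
\end{equation}
Together with \eqref{eq:J}, this shows that $t^*=\infty$.

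\emph{Step 4: conclusions.} Since $S\succeq c_dI$, $|\omega_i-\omega_i^*|\le C_d|\tilde\theta|$, and $\rho_i\le2$, statement (a) follows from \eqref{eq:theta}.

By \eqref{eq:tube} and \eqref{eq:ls}, $\|V_{ls}-\Pi_dZ_s\|_2\le Cd^{A-k}$. Hence $\|\delta_{ls}\|_0\le Cd^{A-k}$ and $\BE\le Cd^{A-k}+C_d\sqrt\mu$. Replacing $k$ by $k+A+1$ proves (b).

By (b), $|\hat u-u_0|\le C(d^{-k}+e^{-\eta t})|x|$. Identity \eqref{eq:square} then gives
\[
\dot V^*+r(x,\hat u)=|\hat u-u_0|_R^2\le C(d^{-2k}+e^{-2\eta t})|x|^2.
\]
Since $c|x|^2\le V^*\le C|x|^2$, Gronwall's inequality gives the exponential bound, and integration gives the cost bound in (c).
\end{IEEEproof}

\begin{rem}
The thresholds on $d$ and $\mu$ are not computed, and the constants depend on $n$. Theorem~\ref{thm:main} does not address the growth of $L$ with the state dimension.
\end{rem}

\section{Limits of critic tracking}

\subsection{Necessity of the path condition}

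A function $V\in C^1(\Omega)$ is said to \emph{preserve} $\Omega$ if, from every point of $\Omega$, some solution of $\dot x=F_V(x)$ remains in $\Omega$ for all $t\ge0$.

\begin{lem}\label{lem:limit}
Let the linearization of \eqref{eq:plant} at the origin be controllable, let $V_1$ be admissible on $\Omega=\chi_\kappa$ for some $\kappa\ge0$, and let $s\in[0,1)$. Suppose that $V^j\in C^1(\Omega)$ preserve $\Omega$, $V^j(0)=0$, and $\|H(V^j)-sH(V_1)\|_0\le\epsilon_j$, where $\epsilon_j\downarrow0$. Then $U^j\triangleq V^j-sV_1$ converges pointwise to
\[
U_s(x)\triangleq\inf\int_0^\infty\ell_s\,dt,
\]
where the infimum is over trajectories in $\Omega$ that start at $x$. Moreover, $|U^j|\le C$ for large $j$, with $C$ independent of $s$.
\end{lem}
\begin{IEEEproof}
By \eqref{eq:square}, along every trajectory in $\Omega$,
\begin{equation}
\big|\dot U^j+\ell_s(x,u)-|u-u_{V^j}|_R^2\big|\le\epsilon_j.\label{eq:calib}
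\end{equation}
A point $y$ near the origin can be steered to the origin, and reached from it, in unit time at cost $O(|y|^2)$. Hence
\begin{equation}
|U^j(y)|\le C|y|^2+\epsilon_j,\qquad U_s(y)\le C|y|^2.\label{eq:origin}
\end{equation}
A trajectory of finite cost comes arbitrarily close to the origin, so \eqref{eq:calib} and \eqref{eq:origin} give $\limsup U^j\le U_s$. Using the feedback $u_1$ gives $U^j\le C$ and $U_s\le C$.

Along a solution of $\dot x=F_{V^j}$ in $\Omega$, the bound $\dot U^j\le-(1-\sqrt{\epsilon_j})\ell_s$ holds as long as $(1-s)x^TQx\ge\sqrt{\epsilon_j}$. Since $U^j$ is bounded on $\Omega$, the solution reaches a point $y_j$ with $(1-s)y_j^TQy_j\le\sqrt{\epsilon_j}$. Thus,
\[
U^j(x)\ge(1-\sqrt{\epsilon_j})\big(U_s(x)-U_s(y_j)\big)+U^j(y_j).
\]
By \eqref{eq:origin}, the right-hand side tends to $U_s(x)\ge0$ uniformly in $x$.
\end{IEEEproof}

An admissible $V_1$ is called \emph{trackable} if there is $\kappa>0$ such that, for every $\epsilon>0$, some learning process on $\chi_\kappa$ satisfies $\|V_a(0)-V_1\|_1\le\epsilon$ and, for all $t\ge0$,
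\begin{equation}
\BE(t)\le\epsilon,\qquad F_{V_a(t)}\cdot\nabla b\le-\kappa\ \text{ on }\{|b|\le\kappa\}.\label{eq:track}
\end{equation}
No bound on the derivatives of the actor or the critic is imposed.

\begin{assumption}\label{as:ctrl}
The linearization of \eqref{eq:plant} along every trajectory with $u\in L^2$ is controllable on every nontrivial time interval.
\end{assumption}

Assumption~\ref{as:ctrl} holds for controllable linear plants, for plants with $\operatorname{rank}g=n$ everywhere, and for plants that are linearizable by static feedback near every point. It is used only in the next result.

\begin{thm}\label{thm:iff}
Let Assumptions \ref{as:smooth}, \ref{as:data}, and \ref{as:ctrl} hold, and let $V_1$ be admissible. The following are equivalent:

(i) Assumption~\ref{as:path} holds.

(ii) $V_1$ is trackable by the laws \eqref{eq:laws}, with polynomial bases and Fekete points.

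(iii) $V_1$ is trackable.
\end{thm}
\begin{IEEEproof}
If (i) holds, then for small $\kappa$ it also holds with $\chi_\kappa$ in place of $\chi$, and $F_s\cdot\nabla b\le-2\kappa$ on $\{|b|\le\kappa\}$. Theorem~\ref{thm:main} on $\chi_\kappa$ gives (ii), and (ii) implies (iii).

Assume (iii), and let $\Omega=\chi_\kappa$ and $O=\{b<\kappa/2\}$. By \eqref{eq:track} at $t=0$, $V_1$ is admissible on $\Omega$. Fix $s\in[0,1)$, let $\epsilon\to0$, and take the actors at times $t_j$ with $e^{-\eta t_j}\to s$. By \eqref{eq:ray}, after constants are subtracted, they form a sequence $V^j$ as in Lemma~\ref{lem:limit}. Define $V_s\triangleq U_s+sV_1$. All constants below are independent of $s$.

\emph{Step 1: $\nabla V_s$ is Lipschitz.} Let $x\in O$, and let $\gamma$ solve $\dot\gamma=F_{V^j}(\gamma)$ with $\gamma(0)=x$. Since $|U^j|\le C$ and $\ell_s\ge c|u|^2-C$, inequality \eqref{eq:calib} bounds the control of $\gamma$ in $L^2$ on intervals of bounded length, for as long as $\gamma$ stays in $\Omega$. Hence $|\gamma(t)-x|\le C|t|^{1/2}$, and $\gamma$ stays in $\chi_{3\kappa/4}$ on an interval $[-T,T]$ that is independent of $x$ and $j$.

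The trajectories of duration $T$ in $\chi_{3\kappa/4}$ with $\|u\|_{L^2}\le C$ form a compact set under uniform convergence of states and weak convergence of controls. The transition matrix $\Phi$ of the linearization, and hence the controllability Gramian, is continuous on this set. By Assumption~\ref{as:ctrl}, the Gramians are uniformly positive definite.

Apply the implicit function theorem to control variations of the form $g^T\Phi(T,\cdot)^T\lambda$, $\lambda\in\R^n$. For $y$ within a uniform distance of $x$, it gives trajectories of duration $T$ in $\Omega$ from $y$ to $\gamma(T)$ and from $\gamma(-T)$ to $y$. They reduce to the two halves of $\gamma$ at $y=x$, and their costs $J^+(y)$ and $J^-(y)$ are uniformly bounded in $C^2$. By \eqref{eq:calib},
\begin{align*}
U^j(y)-U^j(x)&\le J^+(y)-J^+(x)+2T\epsilon_j,\\
U^j(y)-U^j(x)&\ge J^-(x)-J^-(y)-2T\epsilon_j.
\end{align*}
Pass to a subsequence along which $\nabla J^\pm(x)$ converge. The linear parts of the two limiting bounds must agree, so for some $\xi$ with $|\xi|\le C$,
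\[
|U_s(y)-U_s(x)-\xi\cdot(y-x)|\le C|y-x|^2.
\]
Thus $U_s$ is both semiconcave and semiconvex, and $\nabla V_s$ exists and is bounded and Lipschitz on $O$, uniformly in $s$ \cite{CS}.

\emph{Step 2: uniform stability.} Since $U_s$ is a $C^1$ optimal value function, dynamic programming and \eqref{eq:square} give $H(V_s)=sH(V_1)$ on $O$. The second inequality in \eqref{eq:track} is affine in $\nabla V^j$, so it passes to the limit in the sense of distributions. Hence $F_s\cdot\nabla b\le-\kappa$ on $\{|b|<\kappa/2\}$, and $O$ is forward invariant.

Using the feedback $u_1$ shows that $0\le U_s\le C(1-s)|x|^2$. Therefore $\nabla V_s(0)=0$ and $|F_s|\le C|x|$. Along $F_s$, one has $\dot U_s\le-(1-s)x^TQx$ and $|x(t)|\ge e^{-Ct}|x(0)|$, so $U_s\ge c(1-s)|x|^2$. The Lyapunov function $U_s/(1-s)$ now gives
\begin{equation}
|\varphi_s^t(x)|\le Ce^{-ct}|x|,\qquad x\in O.\label{eq:decay}
\end{equation}
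The same bound holds at $s=1$ by admissibility. The Arzel\`a--Ascoli theorem and the uniqueness property of Section II show that $\nabla V_s(x)$ is continuous on $[0,1]\times O$.

\emph{Step 3: smoothness.} Along $F_s$, the pair $(x,\nabla V_s(x))$ solves Hamilton's equations for \eqref{eq:ham}. This follows for almost every trajectory by differentiating the HJB equation, because the flow is locally bi-Lipschitz, and then for every trajectory by continuity.

A subsequence of $\lambda^{-1}\nabla V_s(\lambda\,\cdot)$ converges as $\lambda\to0$. By \eqref{eq:decay}, the graph of the limit lies in the stable subspace of the linearized Hamiltonian system. That subspace has dimension at most $n$, since the spectrum is symmetric about the imaginary axis. The equilibrium is therefore hyperbolic, and its stable subspace is a graph over $x$. By \eqref{eq:decay} and the stable manifold theorem with parameters, $\nabla V_s(x)$ is jointly smooth on $[0,1]\times B$ for an open ball $B$ about the origin.

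Choose $T_1$ with $\varphi_s^{T_1}(O)\subset B$ for all $s$. Let $(\Psi_s(y),\Xi_s(y))$ be the image of $(y,\nabla V_s(y))$ under the Hamiltonian flow for time $-T_1$. It is smooth in $(s,y)$ wherever it is defined, and
\[
\Psi_s(\varphi_s^{T_1}(x))=x,\qquad\Xi_s(\varphi_s^{T_1}(x))=\nabla V_s(x).
\]
Since $\varphi_s^{T_1}$ is locally Lipschitz, difference quotients of the first identity show that the Jacobian of $\Psi_s$ is surjective, and hence invertible. By the implicit function theorem and Step 2, $\varphi_s^{T_1}(x)$ is jointly smooth, and so is $\nabla V_s(x)$. Step 2 also shows that every $V_s$ is admissible, which proves (i).
\end{IEEEproof}

\subsection{Initial policies that no critic can track}

Every fixed admissible policy has a smooth cost function, so it can be evaluated to any accuracy. The next result shows that this fails for a policy that moves according to \eqref{eq:process}. A small ball of radius $\varrho$ on which the initial policy is suboptimal acts as an obstacle for the cost \eqref{eq:ell}. Crossing it costs an amount of order $\varrho$, whereas a detour costs $O(\varrho^2)$. A continuous feedback must nevertheless send some trajectory through it.

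\begin{thm}\label{thm:gap}
Let Assumption~\ref{as:smooth} hold with $n\ge2$, let the linearization at the origin be controllable, and let $H(V)=0$ have an admissible solution $V^*$. For all $\epsilon,\tau>0$, there are $\gamma>0$ and an admissible polynomial $V_1$ with $\|V_1-V^*\|_1\le\epsilon$ such that the following holds. Every learning process on $\chi$ for which $\|V_a(0)-V_1\|_1\le\gamma$ and $V_a(\tau/\eta)$ preserves $\chi$ satisfies
\[
\BE(\tau/\eta)\ge\gamma.
\]
In particular, Assumption~\ref{as:path} fails for $V_1$.
\end{thm}
\begin{IEEEproof}
Let $s=e^{-\tau}$, $u^*=u_{V^*}$, and $F^*=F_{V^*}$. Let $\varphi^t$ be the flow of a smooth, globally Lipschitz extension of $F^*$. Choose a closed ball $B$ about the origin, inside $\chi$, such that the linearization of $\dot x=F^*+gv$ along $\varphi^t(y)$, $t\in[0,1]$, is controllable for all $y\in B$. Choose $z\ne0$ so small that $g(z)\ne0$ and $|\varphi^t(y)|\ge3|z|$ for all $y\in\partial B$ and $t\in[0,1]$.

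Let $\psi$ be smooth and supported in the unit ball, with $\psi(y)=e\cdot y$ for $|y|\le\frac12$, where $g(z)^Te\ne0$. For $\varrho\le|z|/2$, let
\[
V_1\triangleq V^*+h\varrho\,\psi\big((x-z)/\varrho\big).
\]
Fix $h>0$, independent of $\varrho$, so small that $\|V_1-V^*\|_1\le\epsilon/2$ and $F_1\cdot\nabla V^*\le-c|x|^2$. Then $V_1$ is admissible. It is claimed that for small $\varrho$,
\begin{equation}
\inf\big\{\|H(V)-sH(V_1)\|_0:V\text{ preserves }\chi\big\}>0.\label{eq:gap}
\end{equation}

If not, there is a sequence $V^j$ as in Lemma~\ref{lem:limit}, with $\Omega=\chi$. Let $E^j\triangleq U^j-(1-s)V^*$. By \eqref{eq:square}, inequality \eqref{eq:calib} also holds with $U^j$ replaced by $E^j$ and $\ell_s$ replaced by
\begin{align*}
\ell^\circ&\triangleq(1-s)|u-u^*|_R^2+s|u-u_1|_R^2\\
&=|u-\bar u|_R^2+s(1-s)|u_1-u^*|_R^2,
\end{align*}
where $\bar u\triangleq(1-s)u^*+su_1$. Since $U_s\ge(1-s)V^*$, one has $\lim U^j(z)>0$ and $\lim E^j(z)\ge0$.

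\emph{Lower bound.} By \eqref{eq:origin}, there is a ball about the origin on which $U^j<U^j(z)$ for all large $j$. Outside that ball, $U^j$ increases along $F_{V^j}$ in backward time, at a rate bounded below. A backward solution from $z$ therefore reaches a point $y_j\in\partial B$, in a time bounded independently of $j$.

For $|x-z|\le\varrho/2$ and small $\varrho$, one has $|u_1-u^*|\ge c$ and $|\dot x|\le C(1+|u-\bar u|)$. Hence $\ell^\circ\ge c|\dot x|$ there, with $c$ independent of $\varrho$. Integration from $y_j$ to $z$ gives
\begin{equation}
\liminf E^j(y_j)\ge c\varrho.\label{eq:lower}
\end{equation}

\emph{Upper bound.} Let $\mathcal T$ be the set of points of $\chi$ whose forward $F^*$-orbit meets $\{|x-z|\le\varrho\}$. The meeting times are bounded independently of $\varrho$. By Gronwall's inequality, $\mathcal T$ lies within distance $C_1\varrho$ of a fixed compact arc of the backward orbit of $z$. The arc is smooth and embedded, and $n\ge2$. Hence there is $C_2$ such that, for small $\varrho$, every ball of radius $C_2\varrho$ contains a point at distance greater than $C_1\varrho$ from the arc.

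By the choice of $B$, every $y\in\partial B$ can be steered in unit time to such a point near $\varphi^1(y)$, using $u=u^*+v$ with $\|v\|_{L^2}\le C\varrho$. This trajectory stays within $C\varrho$ of $\varphi^t(y)$, where $u_1=u^*$, so its $\ell^\circ$-cost is at most $C\varrho^2$. The feedback $u^*$ then incurs no $\ell^\circ$-cost, and it reaches any given neighborhood of the origin in bounded time. By \eqref{eq:origin},
\begin{equation}
\limsup E^j(y_j)\le C\varrho^2,\label{eq:upper}
\end{equation}
with $C$ independent of $\varrho$.

For small $\varrho$, \eqref{eq:lower} and \eqref{eq:upper} are incompatible, which proves \eqref{eq:gap}. The infimum in \eqref{eq:gap} is continuous in $V_1\in C^1$, so $V_1$ can be replaced by the admissible polynomial $\Pi_dV_1$ for large $d$. The theorem now follows from \eqref{eq:ray} and \eqref{eq:gap}.
\end{IEEEproof}

The constant $\gamma$ may be small. For initial policies far from optimal, even a crude evaluation can be impossible.

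\begin{thm}\label{thm:factor}
Let $\dot x=u$ in $\R^2$, let $Q=R=I$, and let $\chi$ be the unit disc. For all $K>1$ and $\tau>0$, there is an admissible polynomial $V_1$ such that no learning process with $V_a(0)=V_1$ satisfies
\begin{equation}
K^{-1}r(x,u_{V_a})\le-F_{V_a}\cdot\nabla V_c\le K\,r(x,u_{V_a})\label{eq:factor}
\end{equation}
on $\chi\times[0,\tau/\eta]$.
\end{thm}
\begin{IEEEproof}
Let $(\varrho,\phi)$ be polar coordinates about $z=(\frac12,0)$, and let $\mathcal D=\{\varrho\le\frac14\}$. Let $\alpha$ be smooth, with $\alpha=1$ for $\varrho\le\frac18$ and $\alpha=0$ for $\varrho\ge\frac15$. For large $\Lambda$, let $V_1$ be the composition of $|x|^2$ with the diffeomorphism $(\varrho,\phi)\mapsto(\varrho,\phi+\Lambda\alpha(\varrho))$, that is,
\[
V_1=\tfrac14+\varrho^2+\varrho\cos\big(\phi+\Lambda\alpha(\varrho)\big).
\]
It equals $|x|^2$ for $\varrho\ge\frac15$, and its only critical point is the origin. Since $F_1=-\frac12\nabla V_1$, it is admissible.

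Consider a curve that crosses the annulus $\frac18\le\varrho\le\frac14$. Along it, either $\phi$ or $\phi+\Lambda\alpha$ changes by at least $\Lambda/2$. In the first case, the curve has length at least $\Lambda/16$. In the second case, $V_1$ varies by at least $\frac18$ whenever $\phi+\Lambda\alpha$ passes between consecutive multiples of $\pi$. In both cases,
\begin{equation}
\int\big(1+|\nabla V_1|\big)|dx|\ge c\Lambda.\label{eq:maze}
\end{equation}
Replacing $V_1$ by $\Pi_dV_1$ for large $d$ preserves admissibility, \eqref{eq:maze} with $c/2$, and the bound $|\nabla V_1|\le2$ on $\partial\mathcal D$.

Suppose that \eqref{eq:factor} holds, and let $w\triangleq\frac14|\nabla V_a|^2$. Then $H(V_a)=|x|^2-w$ and $\delta=(1-a)(|x|^2+w)$, with $a(x,t)\in[K^{-1},K]$. Equation \eqref{eq:filter} becomes
\[
\dot w=\eta\big(a|x|^2+(a-2)w\big).
\]
Since $\frac14\le|x|\le\frac34$ on $\mathcal D$, the function $V\triangleq V_a(\tau/\eta)$ satisfies
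\[
C^{-1}\big(1+|\nabla V_1|\big)\le|\nabla V|\le C\big(1+|\nabla V_1|\big)
\]
on $\mathcal D$, where $C$ depends only on $K$ and $\tau$. A gradient line of $V$ through $z$ thus reaches $\partial\mathcal D$ in both directions. By \eqref{eq:maze}, the values of $V$ at its two ends differ by at least $c\Lambda/C$. Integration along $\partial\mathcal D$ bounds the same difference by $3C\pi/4$, which is a contradiction for large $\Lambda$.
\end{IEEEproof}

\begin{rem}
The critic $V_c=0$ has $\delta=r$. Theorem~\ref{thm:factor} shows that for each $\vartheta<1$ there is a stabilizing initial policy from which no critic maintains $|\delta|\le\vartheta r$, even though $V^*=|x|^2$.
\end{rem}

\begin{rem}
If the actor and the critic are confined to a bounded subset of $C^2$, then $\delta$ is uniformly Lipschitz in $x$, and Theorem~\ref{thm:gap} also bounds the filtered $L^2(\chi)$ norm of the BE from below. Neither theorem prevents convergence with an inaccurate critic. For example, $V_c\equiv V^*$ ignores the current policy and still drives $V_a$ to $V^*$.
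\end{rem}

\subsection{Learning on a growing region}

The obstruction comes from the intermediate problems \eqref{eq:ell}. It can be avoided by starting on a small region and then enlarging the region instead of changing the cost. Under Assumption~\ref{as:data}, the recorded data determine $\theta^*$. With $\hat\theta=\theta^*$ and $\eta_{c1}=0$, the laws \eqref{eq:laws} do not involve $x(t)$, and the following result concerns these laws alone.

\begin{thm}\label{thm:grow}
Let Assumption~\ref{as:smooth} hold, and let $H(V)=0$ have a smooth, positive definite, radially unbounded solution $V^*$ on $\R^n$. Let $\Omega_l\triangleq\{V^*\le l\}$. Use \eqref{eq:laws} and \eqref{eq:gains}, but with $\hat\theta=\theta^*$, $\eta_{c1}=0$, and $\hat V_a(0)=x^TPx$ as in Remark~\ref{rem:examples}. Fix $k,\bar l>0$ and a sufficiently small $l_0>0$, and let $l_j\triangleq\min(l_0+jd^{-3},\bar l)$.

At time $0$, select Fekete points for $\Pd_D$ in $\{x^TPx\le2l_0\}$. At time $jT$, $j\ge1$, replace them by Fekete points in the component of $\{\hat V_a(jT)\le l_j\}$ that contains the origin. Keep the points fixed after the first $j$ with $l_j=\bar l$. Then, for large $d$, large $T$, and small $\mu$, chosen in this order, the rank condition \eqref{eq:rank} holds with $t_0=0$, and $\|\hat V_a(t)-V^*\|_2\le d^{-k}$ on $\Omega_{\bar l}$ for all large $t$.
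\end{thm}
\begin{IEEEproof}
It suffices to treat $k>10A$. The matrix $\frac12\nabla^2V^*(0)$ is a positive semidefinite solution of the Riccati equation, so it equals $P$. Since $F_{V^*}\cdot\nabla V^*\le-x^TQx$, each $\Omega_l$ is connected with smooth boundary, and $V^*$ is admissible on it. The constants in \eqref{eq:markov}, Lemma~\ref{lem:stab}, and the proof of Theorem~\ref{thm:main} are uniform for $l\in[l_0/2,2\bar l]$, and they depend on the points only through Assumption~\ref{as:points}. Taylor's formula and \eqref{eq:markov} give, for such $l$ and large $d$,
\begin{equation}
\max_{\Omega_{l+2d^{-3}}}|q|\le e^{C/d}\max_{\Omega_l}|q|\le2\max_{\Omega_l}|q|,\quad q\in\Pd_D.\label{eq:remez}
\end{equation}

It is shown by induction that at time $jT$, the $C^2$ error of the actor on $\Omega_{l_{j-1}}$ is at most $d^{-2k}$. For $j=1$, this follows from Remark~\ref{rem:examples}(ii) and the proof of Theorem~\ref{thm:main} with exponent $3k$, since $\Omega_{l_0}\subset\{x^TPx\le2l_0\}$.

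Assume the bound at time $jT$, and let $\Omega^\pm\triangleq\Omega_{l_j\pm d^{-3}}$. Applying \eqref{eq:remez} to $\hat V_a-\Pi_dV^*$ and its derivatives bounds the $C^2$ error on $\Omega^+$ by $3d^{-2k}<d^{-3}$. The selected component therefore lies between $\Omega^-$ and $\Omega^+$. By \eqref{eq:remez} and Remark~\ref{rem:points}, its Fekete points satisfy Assumption~\ref{as:points} on $\Omega^+$.

Steps 1--3 of the proof of Theorem~\ref{thm:main} now apply on $\Omega^+$ with the constant path $V_s=V^*$, because they require only $y(0)<d^{-k}$ and $\|\zeta(0)\|_X^2\le Cd^{-3k}$. Thus, $S\succeq c_dI$ and \eqref{eq:boot} hold throughout the stage. Substituting \eqref{eq:boot} into \eqref{eq:zeta} and using \eqref{eq:y} gives
\[
y\le Cd^{5A/2-9k/4}\le d^{-2k}
\]
once the stage has lasted for a time $T\ge C\log d$, provided $\mu$ is small. This closes the induction. There are finitely many stages, and \eqref{eq:J} bounds the critic at the start of each one independently of $\mu$, so a single $\mu$ serves for all of them.
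\end{IEEEproof}

\section{Conclusion}

For smooth control affine plants, an actor driven by an accurate critic follows a path of optimal value functions that is determined before learning begins. When the path is smooth and points into the operating region, BE extrapolation with polynomial bases, informative recorded data, and separated gains satisfies its rank condition with an asymptotically minimal number of points, and it approximates the optimal policy to superalgebraic accuracy. Under Assumption~\ref{as:ctrl}, no critic can track the actor in the sense of \eqref{eq:track} in any other case. Such cases occur arbitrarily close to the optimal policy in dimension two and higher, and growing the sampled region avoids them when $V^*$ is smooth and the model is known. Whether the least squares laws on a fixed region still converge after the path becomes singular remains open.

\end{document}
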